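\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\sh}[1]{\langle #1\rangle}

\begin{document}

\title{Media estimation from a single cell of an interacting particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particles that flow through a disordered medium carry information on its structure. We ask how much of this information reaches one cell. The medium is any connected, locally finite network with two-way bonds and reservoirs. The data are the law of the time record of the occupation of one cell and of its current from a known reservoir. For unbounded occupation numbers with exponential moments and a bounded jump rate per particle, we prove that every interaction between the two ends of a bond makes the medium identifiable: the data determine the graph, all hopping and reservoir rates, and the interaction itself. This fails for independent particles. For a known interaction with finite cell capacity, such as exclusion, the medium is identifiable if the bonds at each cell have distinct products of forward and backward rates. On a known finite graph, almost every set of hopping rates can then be estimated, up to symmetry, with mean square error $O(1/T)$ in time $T$. Finally, the interchange process seen at one vertex determines almost every finite graph, and every finite bipartite graph among bipartite graphs. This gives a partial answer to a question of Benjamini, Kozma, Lov\'asz, Romik and Tardos.
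\end{abstract}

\section{Introduction}

A conservation law couples the distant parts of a particle system. A particle that leaves a cell may return after a long excursion, and a small observation window can therefore say something about regions that are never observed. This leads to an \emph{inverse problem}: to recover a hidden global structure from local fluctuations.

Pulkkinen \cite{P09} formulated such a problem for transport through random media. He treated a one-dimensional medium in the limit of weak interactions, and estimated its macroscopic resistance profile from a snapshot of markers scattered over the sample. He left open whether estimation is feasible in general non-equilibrium systems, and pointed to exclusion and to time-dependent fluctuations as sources of difficulty. We take up this question in a different experiment, in which a \emph{single cell} is followed in time. The unknown is the whole microscopic medium, including its geometry.

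For independent particles, a single cell reveals little. Benjamini, Kozma, Lov\'asz, Romik and Tardos \cite{BKLRT} showed that the returns of a random walk to one vertex do not even determine the spectrum of a tree. They asked what can be recovered if the walk is replaced by the interchange process. Known reconstruction theorems for linear dynamics need a geometric condition on the observed set, such as the two-points condition of \cite{BILL}, or the infection property of \cite{BM}, where the graph is given and a whole face of a lattice is observed. For interacting systems seen at one vertex, the noisy voter model distinguishes almost all pairs of graphs \cite{BHZ}, and a mean field analysis of crowded walkers yields degree distributions \cite{ACDFP}.

The main result of this paper is that \emph{interaction removes the geometric obstructions}. Suppose that occupation numbers are unbounded, that bonds can be crossed both ways, and that the jump rate per particle is a bounded positive function of the occupations at the two ends of the bond. Unless this function is constant, the law of the record at one reservoir contact determines the medium up to isomorphism. The medium may be infinite and driven in the bulk, it need not be generic, and the process need not be stationary. We prove corresponding results for exclusion in disordered media and for the interchange process.

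That nonlinearity can help in inverse problems is known for wave equations \cite{KLU}, and for generic local identification of deterministic networks with a given topology \cite{VH}. The use of commutators to carry information into a network comes from quantum system identification \cite{BY}. We combine it with versions of two devices from graph isomorphism testing, colour refinement and individualization. The key step is to show that the interaction makes different occupation numbers distinguishable from afar. Piles of particles can then serve as labels for the hidden cells.

The next section defines the model, states the results and proves them. The limits of the method are discussed at the end.

\section{Media estimation from one cell}

Each cell holds $n\in I$ particles, where $I=\{0,\dots,K\}$ for a finite capacity $K\geq1$, and $I=\N=\{0,1,\dots\}$ for $K=\infty$. An \emph{interaction} is a function $r:I^2\to[0,\infty)$ such that, for some constant $C_0$,
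\begin{equation}\label{rates}
r(n,m)>0\iff n\geq1\text{ and }m<K,\qquad r(n,m)\leq C_0n,\qquad r(1,0)=1 .
\end{equation}
The last condition is a normalization. The choice $r(n,m)=g(n)$ gives the zero-range processes \cite{P07} behind the model of \cite{P09}, and $K=1$ gives simple exclusion. We call the particles \emph{independent} if $K=\infty$ and $r(n,m)=n$.

A \emph{medium} consists of a finite or countable set $V$ of at least two cells, an observed cell $o\in V$, hopping rates $c_{xy}\geq0$ for $x\neq y$, and reservoir rates $u_x^\pm:I\to[0,\infty)$. We assume that $c_{xy}>0$ if and only if $c_{yx}>0$, and that these bonds form a connected, locally finite graph. Each $u^\pm_x$ grows at most linearly, with $u_x^-(0)=0$ and, for finite $K$, $u_x^+(K)=0$. An \emph{isomorphism} of media is a bijection of the cells that preserves $o$, $c$ and $u^\pm$. The generator is
\begin{equation}\label{gen}
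Lf(\eta)=\sum_{x,y}c_{xy}\,r(\eta_x,\eta_y)\,[f(\eta-\delta_x+\delta_y)-f(\eta)]+\sum_{x,\pm}u_x^\pm(\eta_x)\,[f(\eta\pm\delta_x)-f(\eta)] .
\end{equation}
It acts on the space $\F$ of functions on $I^V$ that depend on finitely many cells and grow at most polynomially.

The reservoir at $o$ is the \emph{probe}. Its rates are known, and they are positive whenever the move is allowed by $I$. Let $J(t)$ be the net number of particles that it has supplied by time $t$. The \emph{record} is the process $(\eta_o(t),J(t))$.

To define the dynamics, put $U^\pm f(\eta)=u_o^\pm(\eta_o)f(\eta\pm\delta_o)$ and $L_z=L+(z-1)U^++(z^{-1}-1)U^-$. A \emph{system} is a medium and an interaction, together with a right-continuous process $(\eta,J)$ such that
\begin{equation}\label{mart}
z^{J(t)}f(\eta(t))-\int_0^tz^{J(s)}L_zf(\eta(s))\,\mathrm{d}s
\end{equation}
is a martingale for all $f\in\F$ and $|z|=1$. We also require that for each $x$ and $T$ there is an $\varepsilon>0$ with $\sup_{t\leq T}\Ex e^{\varepsilon\eta_x(t)}<\infty$. This is automatic for $K<\infty$, and for a finite medium started from a fixed configuration. The law $\mu$ of $\eta(0)$ is otherwise arbitrary and is unknown to the observer. When two systems are compared, primes refer to the second one.

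\begin{theorem}\label{t1}
Let $K=\infty$. Suppose that two systems with the same probe have records with the same law on some interval $[0,t_0]$, $t_0>0$. If the particles of the first system are not independent, then $r=r'$ and the media are isomorphic. If moreover the medium has no non-trivial automorphism, the isomorphism carries $\mu$ to $\mu'$.
\end{theorem}

Independent particles are a true exception. Take a finite, initially empty medium with symmetric rates. Let its only reservoir be the probe, with $u_o^+(n)=1$ and $u_o^-(n)=n$. The medium affects the record only through the excursions of single particles from $o$. Excursions of duration $t$ start at the rate density
\[
(c_{o\,\cdot},e^{-tH}c_{o\,\cdot})=\sum_jw_je^{-\lambda_jt},\qquad w_j,\lambda_j>0,
\]
where $H$ is the positive definite Dirichlet Laplacian on $V\setminus\{o\}$. A star with centre $o$ and rates $c'_{oj}=w_j/\lambda_j$, $c'_{jo}=\lambda_j$ has the same excursions. Thus \emph{every such medium looks like a star}.

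For finite capacity we need a condition on the medium. Call it \emph{disordered} if, for each cell $x$, the products $c_{xy}c_{yx}$ are distinct as $y$ runs over the neighbours of $x$. This holds almost surely, on any graph, if the products are independent over the bonds and have continuous distributions.

\begin{theorem}\label{t2}
Let $K<\infty$. Suppose that two systems with the same capacity, interaction and probe have records with the same law on some interval $[0,t_0]$, $t_0>0$. If the first medium is disordered, there is an isomorphism of the media that carries $\mu$ to $\mu'$.
\end{theorem}

Some condition is necessary. Join $o$ to all other cells of a finite medium by bonds with unit rates, and let the probe be the only reservoir. For simple exclusion, $r(n,m)=n(1-m)$, the triple $(\eta_o,J,\sum_{y\neq o}\eta_y)$ is a Markov chain that does not involve the remaining bonds. The same is true for the inclusion process $r(n,m)=n(1+m)$, so the bound in (\ref{rates}) cannot simply be dropped from theorem \ref{t1}.

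Markers can take the place of disorder. In the \emph{interchange process} on a finite medium with symmetric rates and no reservoirs, each cell holds one particle, and the particles at $x$ and $y$ trade places at rate $c_{xy}$. The record is now the name of the particle at $o$, with names given in order of first appearance. The \emph{skeleton} of the medium is obtained by deleting all bonds between cells at equal graph distance from $o$.

\begin{theorem}\label{t3}
The law of the record of the interchange process determines the skeleton, with its rates, up to isomorphism. If every non-trivial automorphism of the skeleton moves at least five cells, it determines the whole medium.
\end{theorem}

A bipartite medium is its own skeleton. Trees and finite percolation clusters in $\mathbb{Z}^d$ are therefore determined among all bipartite media. The second statement covers almost all graphs. Indeed, with high probability a large uniformly random graph has two distance layers around $o$, and any two cells of one layer differ in their adjacency to at least five cells of the other.

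Not every graph can be recovered. Take two paths $o,x_1,x_2$ and $o,y_1,y_2$, and add either the bond $x_1y_1$ or the bond $x_2y_2$, all with unit rates. The two added swaps differ by the reflection that exchanges the paths. The two processes agree modulo this reflection and have the same record.

\subsection{The algebra of the record}

Define the matrix units at a cell $x$ by
\[
E_x^{nm}f(\eta)=1[\eta_x=n]\,f(\eta+(m-n)\delta_x),\qquad E_x^{nm}E_x^{kl}=\delta_{mk}E_x^{nl}.
\]
Thus $E_x^{nm}$ finds $n$ particles and leaves $m$, and products are read from left to right. A \emph{local operator} is a finite sum $Of(\eta)=\sum_\xi a_\xi(\eta)f(\eta+\xi)$. Here the $\xi$ are finitely supported integer vectors, and $a_\xi\in\F$ vanishes when $\eta+\xi\notin I^V$. Functions are identified with multiplication operators. For $W$ in the algebra generated by $L$ and the local operators, put
\[
\omega(W)=\int W1\,\mathrm{d}\mu .
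\]

We work with \emph{pairs} $(W,W')$ of such operators, one for each system, and multiply them componentwise. A single formula denotes the pair obtained by reading it in both systems. A pair is \emph{balanced} if $\omega(W)=\omega'(W')$.

\begin{lemma}\label{l1}
If the probes agree and the records have the same law on $[0,t_0]$, then every pair in the algebra generated by $1$, $L$ and the $E_o^{nm}$ is balanced.
\end{lemma}

\begin{proof}
For times $0=s_0\leq s_1\leq\dots\leq s_k\leq t_0$, consider the statistic
\begin{equation}\label{stat}
1[\eta_o(0)=n_0]\prod_{j=1}^kz_j^{J(s_j)-J(s_{j-1})}\,1[\eta_o(s_j)=n_j] .
\end{equation}
Differentiate its mean from the right at zero in each increment $s_j-s_{j-1}$, starting with the last. By (\ref{mart}), right-continuity and the moment bound, the result is $\omega(E_o^{n_0n_0}L_{z_1}E_o^{n_1n_1}\cdots L_{z_k}E_o^{n_kn_k})$. Summing over any $n_j$ in (\ref{stat}) removes the corresponding projection.

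The operators $L$ and $U^\pm$ are linear combinations of $L_1$, $L_{-1}$ and $L_{\mathrm i}$. Also $E_o^{nn}U^\pm=u_o^\pm(n)E_o^{n,n\pm1}$, and the $E_o^{n,n\pm1}$ generate all matrix units at $o$.
\end{proof}

The proofs of theorems \ref{t1} and \ref{t2} use the record and the probe only through this lemma. By Zorn's lemma, its algebra lies in a \emph{maximal} algebra $\A$ of balanced pairs, which we fix. Maximality gives the following closure properties.

\begin{lemma}\label{l2}
\textup{(a)} Let $O_j\in\A$ be local operators with a common finite set of vectors $\xi$. Suppose that their coefficients depend on a common finite set of cells, have a common polynomial bound, and converge pointwise. Then the limit $O$ is in $\A$.

\textup{(b)} Let $D\in\A$ be multiplication by a function in $\F$ of at most linear growth, let $O\in\A$ be local, and let $v\in\mathbb{R}$. Then the operator obtained from $O$ by keeping only the transitions that change $D$ by $v$ is in $\A$.
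\end{lemma}

\begin{proof}
By maximality, a pair $O$ is in $\A$ as soon as all products $W_0OW_1\cdots OW_k$ with $W_i\in\A$ are balanced. When such a product is applied to $1$, only finitely many terms of each factor $L$ contribute, and they can be chosen from the supports of the other factors alone. Part (a) follows by dominated convergence.

For the same reason, for any functions $f_1,\dots,f_k$ of polynomial growth,
\[
W_0f_1(D)W_1\cdots f_k(D)W_k1\,(\eta)=\sum_\alpha b_\alpha(\eta)\prod_{j=1}^kf_j\big(D(\eta+\xi_{\alpha j})\big),
\]
where the sum is finite, $b_\alpha\in\F$, and $b_\alpha$, $\xi_{\alpha j}$ do not depend on the $f_j$. The $\mu$-integral is thus the integral of $f_1\otimes\dots\otimes f_k$ against a signed measure on $\mathbb{R}^k$. Its total variation has an exponential moment, since $D$ grows at most linearly.

Polynomials in $D$ belong to $\A$, so the measures of the two systems have the same moments. Their Fourier transforms are analytic in a tube around $\mathbb{R}^k$, and hence the measures coincide. It follows that $1[D=s]\in\A$ for each real $s$. The operator in (b) is the countable sum $\sum_s1[D=s]\,O\,1[D=s+v]$, which is in $\A$ by (a).
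\end{proof}

\subsection{Resolving the occupation numbers}\label{s:rungs}

The generator couples a known region to a weighted sum over the cells around it. We now separate the contributions of different occupation numbers to this sum.

Let $B,S\subset V$ be disjoint finite sets, and likewise $B',S'\subset V'$. Let $P\in\A$ be the indicator of a finite set of configurations on $B$ (on $B'$ in the second system). A \emph{family} $X$ assigns to each $y\in S\sqcup S'$ a local operator $X_y$ involving the cell $y$ only. Write
\[
\sh{X}=\Big(P\sum_{y\in S}X_y,\ P'\sum_{y\in S'}X_y\Big).
\]
We call $X$ \emph{available} if $\sh X+\Lambda\in\A$ for some pair $\Lambda=(P\lambda(\eta_B),P'\lambda'(\eta_{B'}))$ of functions. Such terms $\Lambda$ commute with each other and with every $\sh Y$. Hence
\begin{equation}\label{comm}
X,Y\text{ available}\quad\Longrightarrow\quad\sh{[X,Y]}\in\A ,
\end{equation}
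where the commutator is taken cell by cell.

A \emph{rung} is a pair $(y,n)$ with $y\in S\sqcup S'$ and $0\leq n<K$. It stands for the step between $n$ and $n+1$ particles at $y$. The rungs with a given $y$ form a \emph{ladder}, on which $(y,n)$ and $(y,n+1)$ are neighbours. For a function $p$ of the rungs, define the families
\[
p^\uparrow_y=\sum_np(y,n)E_y^{n,n+1},\qquad p^\downarrow_y=\sum_np(y,n)E_y^{n+1,n}.
\]
Put $\Delta p(y,n)=p(y,n+1)-2p(y,n)+p(y,n-1)$, with $p=0$ beyond the ends of the ladder.

A \emph{diagonal} family is multiplication by functions $h_y(\eta_y)$, and its increment on the rung $(y,n)$ is $h_y(n+1)-h_y(n)$. The commutator $[p^\uparrow,q^\downarrow]$ is diagonal, with $h_y(n)=(pq)(y,n)-(pq)(y,n-1)$. Its increments are therefore $\Delta(pq)$. Call two rungs \emph{equivalent} if every available diagonal family of at most linear growth has the same increment on both.

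In this subsection we assume that, for some positive numbers $a_y$ and $b_y$, the families $p^\uparrow$ and $q_m^\downarrow$ are available, where
\begin{equation}\label{pq}
p(y,n)=a_y\,r(1,n),\qquad q_m(y,n)=b_y\,r(n+1,m),\qquad 0\leq m<K .
\end{equation}
On $S'$, $r$ is replaced by $r'$. The products $\gamma_m=pq_m$ are positive and, by (\ref{rates}), grow at most linearly in $n$.

\begin{lemma}\label{l3}
Let $C$ be an equivalence class of rungs.

\textup{(i)} For each $m$, the function $\Delta(\gamma_m1_C)$ is constant on every class.

\textup{(ii)} If two rungs outside $C$ are equivalent and one has a neighbour in $C$, so has the other. In particular, two ladders that share a class meet the same classes.

\textup{(iii)} If a ladder meets only finitely many classes, there are a number $\lambda$ and a positive function $f$ of these classes such that $\Delta(\gamma_0f)=\lambda f$ on every ladder that meets them.

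\textup{(iv)} If $C$ meets some ladder in a finite non-empty set, then $\sh{(p1_C)^\uparrow}$ and $\sh{(q_01_C)^\downarrow}$ are in $\A$.
\end{lemma}

\begin{proof}
Each rung outside $C$ is separated from $C$ by the increment of some available diagonal family of at most linear growth. Lemma \ref{l2}(b) deletes this rung from $\sh{p^\uparrow}+\Lambda$ and keeps all rungs of $C$. The term $\Lambda$ is either kept or deleted. Repeating this for the countably many rungs and using lemma \ref{l2}(a), we see that $(p1_C)^\uparrow$ is available. So is $(q_m1_C)^\downarrow$.

By (\ref{comm}), the diagonal family $[(p1_C)^\uparrow,q_m^\downarrow]$ is available, which gives (i). Outside $C$, the function $\Delta(\gamma_01_C)$ is positive exactly at the neighbours of $C$, which gives (ii).

For (iii), let $M(C_1,C_2)$ be the value of $\Delta(\gamma_01_{C_2})$ on $C_1$. On the classes in question, $M$ is a finite irreducible matrix with non-negative off-diagonal entries. Take its Perron--Frobenius eigenvector and eigenvalue.

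For (iv), sum $\Delta(\gamma_01_C)$ over a maximal run $(y,n_1),\dots,(y,n_2)$ in $C$. The result is $-\gamma_0(y,n_1)-\gamma_0(y,n_2)$, so the constant value on $C$ is not zero. Commutation with $[(p1_C)^\uparrow,q_0^\downarrow]$ therefore multiplies each of $(p1_C)^\uparrow$ and $(q_01_C)^\downarrow$ by a non-zero number. Now apply (\ref{comm}).
\end{proof}

The next lemma is where the interaction enters.

\begin{lemma}\label{l4}
Let $K=\infty$. Suppose that, for some positive numbers $v_y$ and $w_y$, the diagonal families
\begin{equation}\label{diag}
h^{(m)}_y(n)=v_y\,r(m,n)+w_y\,[r(n,m)-r(n,0)],\qquad m\geq1,
\end{equation}
are also available. Let $y$ be a cell of $S\sqcup S'$ that belongs to a system whose particles are not independent. If $(y,n)$ is equivalent to $(z,k)$, then $k=n$ and $\gamma_m(z,\cdot)=\gamma_m(y,\cdot)$ for all $m$.
\end{lemma}

\begin{proof}
We first show that on any ladder \emph{either all rungs are equivalent or no two are}. Suppose that rung $n$ is equivalent to a lower rung. The neighbours of the rungs $0,\dots,n-1$ then lie in the classes of these same rungs. By lemma \ref{l3}(ii), the whole ladder lies in these finitely many classes.

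Suppose that there are at least two of them. By (ii), every rung then has a neighbour in another class. The value of $\gamma_0$ at a rung of class $C$ is at most the value of $\Delta(\gamma_01_C)$ at such a neighbour, so $\gamma_0$ is bounded on the ladder by (i). In (iii), $\gamma_0f$ is then bounded and $f$ is bounded away from zero, which forces $\lambda=0$. But then $\gamma_0f$ is a positive multiple of $n+1$, a contradiction.

Next suppose that all rungs on the ladder of $y$ are equivalent. Then $\gamma_m(y,\cdot)$ has constant second difference, vanishes at $-1$, and grows at most linearly. Hence it is proportional to $n+1$. With $\chi(n)=r(1,n)$, this says that
\begin{equation}\label{chi}
r(n+1,m)=(n+1)\,\chi(m)/\chi(n).
\end{equation}
The functions (\ref{diag}) are affine in $n$ as well. Since $\chi\leq C_0$,
\[
\frac{\chi(m-1)}{v_y\,m}\,h^{(m)}_y(n)=\chi(n)+O(n/m).
\]
Letting $m\to\infty$ shows that $\chi$ is affine. It is bounded and $\chi(0)=1$, so $\chi\equiv1$. By (\ref{chi}) the particles are independent, contrary to the assumption. Thus no two rungs of $y$ are equivalent.

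If $(y,n)$ is equivalent to $(z,k)$, the ladder of $z$ meets the same infinitely many classes, so no two of its rungs are equivalent either. On both ladders, rung $0$ has one neighbouring class and every other rung has two. Walk down to rung $0$ from the lower of the two given rungs. By (ii), the walk can be copied through equivalent rungs on the other ladder, and the copy must also end at rung $0$. Hence $k=n$.

The same argument applies to every class on these ladders, so they are equivalent rung by rung. Finally, $\Delta(\gamma_m1_C)=-2\gamma_m$ on such a class $C$, and (i) gives $\gamma_m(z,\cdot)=\gamma_m(y,\cdot)$.
\end{proof}

\subsection{Unbounded occupation: piles as labels}\label{s:labels}

We now prove theorem \ref{t1}. Cells related by a symmetry of the medium cannot be addressed separately. We therefore address all cells of a ball at once, summed over the ways of numbering them.

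Let $B=B_k$ be the ball of graph radius $k$ around $o$, let $N=|B|$, and let $S$ be the shell at distance $k+1$, which may be empty. A \emph{numbering} is a bijection $\sigma:\{1,\dots,N\}\to B$ that lists the cells in order of non-decreasing distance from $o$. Given positive weights $\theta_x$, put
\[
F_x^{nm}=\theta_x^{m-n}E_x^{nm},\qquad G(\bn,\bm)=\sum_\sigma\prod_{i=1}^NF_{\sigma(i)}^{n_im_i},\qquad\bn,\bm\in\N^N.
\]
The $F_x^{nm}$ multiply like matrix units. We prove the following statement by induction.

\begin{quote}
$(\mathrm H_k)$ The shells of the two media have equal sizes up to radius $k$, and there are weights on $B_k\sqcup B_k'$ for which all $G(\bn,\bm)$ are in $\A$.
\end{quote}

The statement $(\mathrm H_0)$ holds with $\theta_o=1$. Assume $(\mathrm H_k)$. Let $\bl=(1,\dots,N)$, and let $P_\sigma$ be the indicator of $\eta\circ\sigma=\bl$. These events are disjoint, because the pile of height $i$ marks the cell $\sigma(i)$. We use the notation of section \ref{s:rungs} with $P=G(\bl,\bl)=\sum_\sigma P_\sigma$.

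\begin{lemma}\label{l5}
If $(\mathrm H_k)$ holds, and the weights extend to $S\sqcup S'$ so that $\sh{F^{nm}}\in\A$ for all $n\neq m$, then $(\mathrm H_{k+1})$ holds.
\end{lemma}

\begin{proof}
By symmetry, assume $s=|S|\geq|S'|$ and $s\geq1$. Given $n_1,\dots,n_s$ and $m_1,\dots,m_s$, choose distinct $l_1,\dots,l_s$ different from all of them. Two factors $F^{n_il_i}$ at the same cell multiply to zero. Therefore
\[
Z=\prod_{i=1}^s\sh{F^{n_il_i}}=P\sum_\tau\prod_{i=1}^sF_{\tau(i)}^{n_il_i},
\]
where $\tau$ runs over the injections of $\{1,\dots,s\}$ into the shell. The same expansion holds for $\widetilde Z=\prod_i\sh{F^{l_im_i}}$.

If $\bn\in\N^N$ and $n_1,\dots,n_s$ list a configuration on $B\cup S$ of positive $\mu$-probability, then $\omega(G(\bn,\bl)Z)>0$. The second component of $Z$ is thus non-zero, and $|S'|=s$. For arbitrary entries, the product $G(\bn,\bl)Z\widetilde ZG(\bl,\bm)$ is the required operator on $B_{k+1}$, because the distinct intermediate values force the numberings in its two halves to agree.
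\end{proof}

To apply the lemma we extract blocks of the generator. Let the entries of $\bn$ differ pairwise by at least three, and let $|m_i-n_i|\leq1$ for all $i$. A jump changes each occupation by at most one, so it cannot turn $n_i$ into $m_j$ with $j\neq i$. Writing $\theta_\sigma^{\bd}=\prod_i\theta_{\sigma(i)}^{d_i}$, we get
\begin{equation}\label{block}
G(\bl,\bn)\,L\,G(\bm,\bl)=\sum_\sigma\theta_\sigma^{\bn-\bm}P_\sigma L^\sigma_{\bn,\bm}\in\A .
\end{equation}
Here $L^\sigma_{\bn,\bm}$ acts outside $B$ and collects the terms of $L$ that take $\eta\circ\sigma$ from $\bn$ to $\bm$. With $x=\sigma(i)$ and unit vectors $\be_i$,
\begin{align}
L^\sigma_{\bn,\bn-\be_i}&=u_x^-(n_i)+\sum_{y\in S}c_{xy}\sum_lr(n_i,l)E_y^{l,l+1},\label{b1}\\
L^\sigma_{\bn,\bn+\be_i}&=u_x^+(n_i)+\sum_{y\in S}c_{yx}\sum_lr(l+1,n_i)E_y^{l+1,l},\label{b2}\\
L^\sigma_{\bn,\bn-\be_i+\be_j}&=c_{x\sigma(j)}\,r(n_i,n_j),\qquad j\neq i,\label{b3}\\
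L^\sigma_{\bn,\bn}&=L_{\mathrm{out}}-\lambda(\sigma,\bn)-\sum_j\sum_{y\in S}\big[c_{\sigma(j)y}\,r(n_j,\eta_y)+c_{y\sigma(j)}\,r(\eta_y,n_j)\big].\label{b4}
\end{align}
In the last line, $L_{\mathrm{out}}$ is the generator with $B$ removed and $\lambda(\sigma,\bn)$ is a number.

For each $i$, use (\ref{b1}) with $n_i=1$ and (\ref{b2}) with $n_i=m$, taking the other entries large and widely spaced. After summing (\ref{block}) over $i$, the terms on $S$ no longer depend on $\sigma$. This verifies (\ref{pq}) with
\[
a_y=\sum_{x\in B}\theta_xc_{xy}>0,\qquad b_y=\sum_{x\in B}\theta_x^{-1}c_{yx}>0 .
\]
Similarly, subtract (\ref{b4}) with $n_i=m$ from (\ref{b4}) with $n_i=0$ and the same other entries, and sum over $i$. This gives the families (\ref{diag}), with $v_y=\sum_{x\in B}c_{xy}$ and $w_y=\sum_{x\in B}c_{yx}$. Lemmas \ref{l3} and \ref{l4} therefore apply.

\medskip\noindent\emph{The interaction.}
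Take $k=0$ and $y\in S$, and choose $j,n$ with $\mu(\eta_o=j,\eta_y=n)>0$. Let $C$ be the class of $(y,n)$. By lemmas \ref{l4} and \ref{l3}(iv), the pair $E_o^{j1}\sh{(p1_C)^\uparrow}$ is in $\A$. Its $\omega$-value is positive, so $C$ also meets the ladder of some $z\in S'$. By lemma \ref{l4}, for all $n$ and $m$,
\[
a_yb_y\,r(1,n)\,r(n+1,m)=a_zb_z\,r'(1,n)\,r'(n+1,m).
\]
The case $n=m=0$ shows that the prefactors agree. The case $n=0$ gives $r(1,\cdot)=r'(1,\cdot)$, and then $r=r'$.

\medskip\noindent\emph{The induction step.}
Lemma \ref{l4} now applies to every ladder, for any $k$. Each class $C$ consists of rungs of one height $n$, and $a_yb_y$ is constant on it. Put $\theta_y=(a_y/b_y)^{1/2}$. On the ladders that meet $C$,
\[
(p1_C)^\uparrow_y=(a_yb_y)^{1/2}\,r(1,n)\,F_y^{n,n+1},\qquad(q_01_C)^\downarrow_y=(a_yb_y)^{1/2}\,r(n+1,0)\,F_y^{n+1,n}.
\]
Divide by the constants and sum over the finitely many classes of height $n$. By lemma \ref{l3}(iv), $\sh{F^{n,n+1}}$ and $\sh{F^{n+1,n}}$ are in $\A$. Since $[F^{nl},F^{lm}]=F^{nm}$ for distinct $n,l,m$, all $\sh{F^{nm}}$ with $n\neq m$ are in $\A$. Lemma \ref{l5} completes the induction.

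\medskip\noindent\emph{The medium.}
Fix $k$. Let $\Psi(\sigma)$ list the rates $c_{\sigma(i)\sigma(j)}$, and the rates $u^\pm_{\sigma(i)}(n)$ for $n\leq k$ and $\sigma(i)\in B_{k-1}$. Let $\Phi(\sigma)$ be the same list, with these entries multiplied by $\theta_{\sigma(i)}/\theta_{\sigma(j)}$ and by $\theta_{\sigma(i)}^{\mp1}$, respectively. Cells of $B_{k-1}$ have no neighbours in $S$. Hence (\ref{block})--(\ref{b3}) show that $Q_f=\sum_\sigma f(\Phi(\sigma))P_\sigma$ is in $\A$ for every polynomial $f$. For $\bn,\bd\in\N^N$,
\[
\omega\big(G(\bn,\bl)\,Q_f\,G(\bl,\bn+\bd)\big)=\sum_\sigma\mu(\eta\circ\sigma=\bn)\,f(\Phi(\sigma))\,\theta_\sigma^{\bd}.
\]
These are all the moments of a finitely supported measure in the variables $(\Phi(\sigma),\theta\circ\sigma)$. That measure is therefore the same in both systems. Since these variables determine $\Psi(\sigma)$,
\begin{equation}\label{final}
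\sum_\sigma\mu(\eta\circ\sigma=\bn)\,\delta_{\Psi(\sigma)}=\sum_{\sigma'}\mu'(\eta\circ\sigma'=\bn)\,\delta_{\Psi'(\sigma')}.
\end{equation}

In particular, $\Psi(\sigma)=\Psi'(\sigma')$ for some $\sigma$ and $\sigma'$. Call any resulting map $\sigma'\sigma^{-1}:B_k\to B'_k$ a $k$-isomorphism. For each $k$ there are finitely many, and a $(k+1)$-isomorphism restricts to a $k$-isomorphism. K\"onig's lemma yields an isomorphism $\psi$ of the media.

Suppose finally that there is no non-trivial automorphism, and fix $j$. By K\"onig's lemma again, for large $k$ every $k$-isomorphism agrees with $\psi$ on $B_j$, and every $k$-isomorphism of the first medium to itself fixes $B_j$. Look at one value of $\Psi$ in (\ref{final}). Summing over $\bn$ shows that both sides have the same number of terms. Summing only over the entries outside $B_j$ then shows that $\psi$ carries the marginal of $\mu$ on $B_j$ to that of $\mu'$. This proves theorem \ref{t1}. \qed

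\subsection{Exclusion in disordered media}

With finite capacity there are too few pile heights to label a ball. In theorem \ref{t2} the disorder supplies the labels. Say that $x\in V$ is \emph{matched} with $x'\in V'$ if $(E_x^{nm},E_{x'}^{nm})\in\A$ for all $n,m$. The observed cells are matched.

Suppose that $x$ is matched with $x'$. Take $B=\{x\}$, $B'=\{x'\}$ and $P=E_x^{00}$, and let $S$ and $S'$ be the sets of neighbours. The pairs $E_x^{01}LE_x^{00}$ and $E_x^{0m}LE_x^{m+1,0}$ verify (\ref{pq}) with $a_y=c_{xy}$ and $b_y=c_{yx}$. Thus $\gamma_0(y,n)=\kappa_y\beta(n)$, where $\kappa_y=c_{xy}c_{yx}$ and $\beta(n)=r(1,n)r(n+1,0)$.

Let $\lambda_0$ be the Perron--Frobenius eigenvalue of $f\mapsto\Delta(\beta f)$ on one ladder. It is negative, because $\Delta(\beta f)$ has a negative sum when $f>0$. If the ladders of $y$ and $z$ share a class, lemma \ref{l3}(iii) gives $\kappa_y\lambda_0=\lambda=\kappa_z\lambda_0$, so $\kappa_y=\kappa_z$. Let $Y\subset S\sqcup S'$ be a non-empty level set of $\kappa$. Its rungs form a union of classes, and by lemma \ref{l3}(iv),
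\[
A_+=\sh{(p1_Y)^\uparrow}\in\A,\qquad A_-=\sh{(q_01_Y)^\downarrow}\in\A .
\]

Put $s=|Y\cap S|$ and $s'=|Y\cap S'|$, and suppose that $s'>s$. Choose $m$ and $j$ such that, with positive $\mu'$-probability, $\eta_{x'}=m$ and $Y\cap S'$ holds $j$ particles. The pair $E_x^{m0}A_-^jA_+^{Ks'}$ empties these cells and then fills them, so its $\omega'$-value is positive. Its first component is zero, because $s$ cells cannot take $Ks'$ particles. This contradiction and its mirror image give $s=s'$. As the first medium is disordered, $Y$ consists of one $y\in S$ and one $y'\in S'$.

The product $A_-^nA_+^KA_-^KA_+^m$ now equals $c_{xy}^{m-n}PE_y^{nm}$, up to a positive factor common to both systems. Multiplying by $E_x^{j0}$ on the left and $E_x^{0j}$ on the right, and summing over $j$, removes $P$. The resulting pair is balanced, so
\[
c_{xy}^{m-n}\,\mu(\eta_y=n)=(c'_{x'y'})^{m-n}\,\mu'(\eta_{y'}=n)\qquad\text{for all }n,m\in I.
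\]
The case $m=n$ shows that the probabilities agree, and then $c_{xy}=c'_{x'y'}$. Hence $y$ is matched with $y'$. All neighbours of $x$ and of $x'$ are matched in this way, and by connectedness so is every cell of both media.

The matching is a bijection. Suppose that $x$ is matched with distinct cells $x'$ and $x''$. Choose $n,m$ with $\mu'(\eta_{x'}=n,\eta_{x''}=m)>0$, and take $l\neq m$. The pair $(E_x^{nl}E_x^{mm},E_{x'}^{nl}E_{x''}^{mm})\in\A$ has zero first component and a positive $\omega'$-value, which is impossible. The same argument applies with the systems exchanged.

Identify $V'$ with $V$ by the matching. For a finite set $R$ and $\zeta,\xi\in I^R$, the operator $E^{\zeta\xi}=\prod_{x\in R}E_x^{\zeta_x\xi_x}$ is in $\A$. This gives $\mu=\mu'$, and shows that multiplication by any $f\in\F$ is in $\A$. For large $R$ we have $\omega(E^{\zeta\xi}Lf)=\mu(\eta_R=\zeta)\,(Lf)(\xi)$. Choosing $\zeta$ of positive probability gives $L=L'$, so all rates agree. This proves theorem \ref{t2}. \qed

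\subsection{Distinguishable markers}

In theorem \ref{t3} there is no probe, but the observer can simulate one. Give every particle the colour $0$, and imagine repainting the particle at $o$ at chosen times. Let $\eta_x\in\N$ be the colour at $x$, let $\mu$ be the point mass at $\eta\equiv0$, and let $L$ be the generator that swaps colours. Then
\[
\omega\big(E_o^{n_0m_0}e^{s_1L}E_o^{n_1m_1}\cdots e^{s_kL}E_o^{n_km_k}\big)
\]
is the probability that an observer who paints with the colours $m_j$ finds the colours $n_j$. This event depends only on the record. If two records have the same law, differentiation shows that the algebra generated by $1$, $L$ and the $E_o^{nm}$ is balanced. In this subsection, $\A$ denotes that algebra. Lemma \ref{l5} remains valid, since its proof uses neither maximality nor the form of $L$.

We prove $(\mathrm H_k)$ with $\theta\equiv1$ by induction. Fix colours $a\neq b$ and an index $i$. Take $\bn$ with distinct entries, none equal to $a$, and with $n_i=b$. Let $\bm$ be obtained by changing this entry to $a$. A swap that changes the set of colours in $B$ in this way must exchange $\sigma(i)$ with an outside cell. Therefore
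\[
G(\bl,\bn)\,L\,G(\bm,\bl)=\sum_\sigma P_\sigma\sum_{y\in S}c_{\sigma(i)y}E_y^{ab}.
\]
Summing over $i$ gives $\sh{wE^{ab}}\in\A$, where $w_y=\sum_{x\in B}c_{xy}>0$. Commutators through a third colour give $\sh{w^jE^{ab}}\in\A$ for all $j\geq1$. Some polynomial without constant term equals one at all values of $w$, so $\sh{E^{ab}}\in\A$. Lemma \ref{l5} completes the induction.

Now take $k$ so large that $B=V$ and $B'=V'$. Let $\bl^{ij}$ be $\bl$ with the entries $i$ and $j$ exchanged, and put $X_{ij}=PLG(\bl^{ij},\bl)\in\A$. If the indices $i$ and $j$ belong to different shells, only the swap of the colours $i$ and $j$ puts the right colours in each shell. In that case
\[
X_{ij}=\sum_\sigma c_{\sigma(i)\sigma(j)}P_\sigma .
\]
Fix a numbering $\sigma_0$ of $V$. Let $\Sigma$ and $\Sigma'$ be the sets of numberings of the two media that give the same numbered skeleton as $\sigma_0$. The pair $Q=\sum_{\sigma\in\Sigma}P_\sigma$ is a polynomial in $P$ and these $X_{ij}$. Since $\omega(G(\mathbf0,\bl)Q)=|\Sigma|>0$, the set $\Sigma'$ is not empty, and the skeletons are isomorphic.

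If $i$ and $j$ belong to the same shell, a term of $X_{ij}$ leads from a numbering $\sigma$ to $\tau=\sigma\circ(i'j')\circ(ij)$ for some transposition $(i'j')$. The diagonal part of $L$ leads to $\tau=\sigma\circ(ij)$. When both numberings are in $\Sigma$, the map $\tau\sigma^{-1}$ is an automorphism of the skeleton that moves at most four cells. Under the additional hypothesis it is trivial, which leaves only the term $(i'j')=(ij)$. Hence, in both media,
\[
QX_{ij}Q=\sum_{\sigma\in\Sigma}c_{\sigma(i)\sigma(j)}P_\sigma .
\]
The same polynomial argument gives a numbering in $\Sigma'$ that reproduces all the rates of $\sigma_0$. This proves theorem \ref{t3}. \qed

\subsection{Passive detection and estimators}

For zero-range systems in a product steady state, such as those of \cite{P07}, the probe can be replaced by a weak signal from a bulk cell. As in \cite{P09}, the signal is a Cox process, now in time.

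\begin{proposition}\label{p1}
Consider systems with $K=\infty$, $r(n,m)=g(n)$ and no reservoir at $o$, whose initial law is a product measure with full support at $o$. A detector clicks at rate $\epsilon\,\eta_o(t)$, for a known $\epsilon>0$. If the clicks of two such systems have the same law, and $g(n)\neq n$ for some $n$, then the conclusions of theorem \ref{t1} hold.
\end{proposition}

\begin{proof}
The law of a Cox process determines the law of its directing measure \cite{DVJ}, and hence that of the right-continuous process $\eta_o$. With $d=\sum_yc_{oy}$, write
\[
L=H_0+\sum_n\big[E_o^{n,n+1}H_++g(n)E_o^{n,n-1}H_--d\,g(n)E_o^{nn}\big],
\]
where $H_0$ and $H_\pm$ act on the other cells, and $H_-1=d$. As in lemma \ref{l1}, the numbers $\omega(E_o^{n_0n_0}LE_o^{n_1n_1}\cdots LE_o^{n_kn_k})$ agree in the two systems. When successive $n_j$ differ by at most one, such a number is $\mu(\eta_o=n_0)$ times the $\omega$-value of a product of factors $H_+$, $g(n)H_-$ and $H_0-d\,g(n)$.

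The case $k=0$ determines the marginal at $o$. A single downward step determines $d\,g(n)$, and hence $d$ and $g$. If $n_0\geq k$, every sequence of $k$ steps is possible. Induction on $k$ thus determines $\omega$ on all words in $H_0$ and $H_\pm$.

A word in $L$ and the $E_o^{nm}$ that contains a matrix unit is a finite combination, with known coefficients, of matrix units at $o$ times words in $H_0$ and $H_\pm$. Its $\omega$-value is determined because $\mu$ is a product. Also $\omega(L^k)=0$ for $k\geq1$. The conclusion of lemma \ref{l1} therefore holds, and the proof of theorem \ref{t1} applies.
\end{proof}

If the observations are stationary and ergodic, time averages determine their law. In each of the settings above, one infinitely long trajectory then almost surely determines everything that the law does. For finite systems with exclusion we also obtain a rate.

\begin{proposition}\label{p2}
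Fix $K<\infty$, a finite graph, the interaction and the reservoirs. Let the vector $c$ of hopping rates range over a compact box $\Theta$ of positive vectors. There is an estimator $\hat c_T$, based on the steady state record on $[0,T]$, such that for Lebesgue-almost every $c\in\Theta$,
\[
\Ex\min_{\tilde c}|\hat c_T-\tilde c|^2=O(1/T).
\]
The minimum is over the rate vectors whose media are isomorphic to that of $c$. The implied constant depends on the medium.
\end{proposition}

\begin{proof}
Enumerate the real and imaginary parts of the statistics (\ref{stat}) with rational times in $[0,1]$ and $z_j\in\{1,-1,\mathrm i\}$. Let $m_j(c)$ be their steady state means, and let $\hat m_j$ be their averages over the successive unit time windows. Put $\|m\|^2=\sum_j2^{-j}m_j^2$, and let $\hat c_T$ be a measurable minimizer of $\|m(\cdot)-\hat m\|$ over $\Theta$.

Every configuration can be emptied and refilled through the probe, so $\eta$ is a finite irreducible chain. It mixes exponentially fast, and hence
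\[
\Ex\|m(\hat c_T)-m(c)\|^2\leq4\,\Ex\|\hat m-m(c)\|^2=O(1/T).
\]

The $m_j$ are real analytic on the positive orthant. By continuity in time, they determine all the means used in lemma \ref{l1}. By the proof of theorem \ref{t2}, the fibre of $m$ through a disordered $c$ thus consists of its finitely many isomorphic copies. The disordered vectors form an open set of full measure.

The gradients of the $m_j$ attain their maximal rank on a dense open set. If this rank were less than the dimension, the implicit function theorem would give a curve through a disordered point along which all $m_j$ are constant. So some full-size Jacobian minor is a non-zero analytic function. For almost every $c$, it is non-zero at $c$ and at all its copies. By the inverse function theorem near these points, and by compactness elsewhere, there is a $\delta>0$ such that $\|m(c_1)-m(c)\|\geq\delta\min_{\tilde c}|c_1-\tilde c|$ for all $c_1\in\Theta$. Take $c_1=\hat c_T$.
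\end{proof}

\section{Discussion}

For unbounded occupation, two-way bonds and rates obeying (\ref{rates}), the question of identifiability from one cell has a complete answer: all media are identifiable if and only if the particles interact. Within this class, the limit of vanishing interaction, which makes the snapshot problem of \cite{P09} tractable, is the only case in which the time record loses the geometry. When the medium has no symmetries, the record also determines the law of the hidden state, and with it all of its long-range correlations.

The argument needs to move particles both into and out of each hidden cell. It should not be expected to extend to one-way bonds. By Weber's theorem \cite{W}, initially empty exponential servers in series can be reordered without changing the law of their output.

The results do not say how the observation time must grow with the distance from the probe. The labelled configurations of section \ref{s:labels} are very rare, and the constant in proposition \ref{p2} is not controlled as the medium grows. For coarse quantities such as macroscopic resistances, estimators based on scattered markers are likely to remain far more economical.

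The case of unmarked exclusion in media with repeated rates, such as percolation clusters, also remains open. Neither piles nor disorder provide labels there. The examples after theorems \ref{t2} and \ref{t3} show that a classification would have to allow for some genuinely indistinguishable media.

\end{document}
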